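# THE REGRET COST OF CHECKING THE RANDOM EFFECT DISTRIBUTION IN BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random effect bandits treat the mean rewards of $K$ arms as draws from a normal distribution. One argument for them is that this distribution, unlike a prior, can be checked from data. We determine how well it can be checked by a learner that must keep its regret small. Rewards have a fixed dimension $m$, the noise is Gaussian with arm-dependent variances bounded above and below, and the normal parameters lie in a compact set. For horizon $n$ and a budget $R$ on average regret with $K\log^2 n\lesssim R\le n$, the smallest detectable departure from normality in bounded Lipschitz distance is, up to powers of $\log K$,

$$K^{-1/2}+K^{-1/m}\min\{K,\ RK^{-2/m}\}^{-1/\max(m,4)}.$$

The lower bound covers every policy, even with known variances, and the matching algorithm needs only bounds on the parameters. At regret nearly linear in $K$, the radius is $K^{-1/2}$ for $m\le2$, $K^{-5/12}$ for $m=3$ and $K^{-2(m-1)/m^2}$ for $m\ge4$. At that regret, fixed allocations are polynomially worse. Data from the h-likelihood UCB algorithm, run with the null parameters, support only a logarithmic radius.

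## 1 INTRODUCTION

Decision makers often face many options that resemble each other. A clinic compares treatments on several outcomes, and a platform scores each item by clicks, ratings and returns. It is common to model the options as a sample from a normal population and to shrink each estimate toward the population mean. A user of this model will want to know whether the population really is normal.

In the stochastic multi-armed bandit (SMAB), this model leads to the ReUCB algorithm of Zhu & Kveton (2022). Anonymous (n.d.) used the h-likelihood to extend it to arm-dependent noise and multivariate rewards, obtaining the ReUCBHL algorithm. That paper prefers random effects to priors because their distribution can be checked, for example by residual diagnostics (Lange & Ryan, 1989; Lee et al., 2017). It does not quantify this advantage.

Checking competes with earning. The shape of the distribution depends on the poor arms, which a good bandit algorithm measures only roughly. In this study, we find the trade-off between regret and the accuracy of the check, up to logarithmic factors, for each fixed reward dimension and budgets $K\log^2n\lesssim R\le n$. In dimensions one and two, regret nearly linear in $K$ permits a check almost as accurate as one with unlimited regret. From dimension three on, this is impossible. The optimal check restricts two coordinates of the effects to a small window, and then measures precisely only those arms that have a close neighbor.

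## 2 Formulation of Model Checking

### 2.1 Random effect SMAB with arm-dependent noise

Pulling arm $k\in[K]$ in round $t\in[n]$ gives the $m$-dimensional reward

$$\mathbf r_{k,t}=\mu_k+\mathbf e_{k,t},\qquad \mu_k\overset{\text{i.i.d.}}{\sim}G,\qquad \mathbf e_{k,t}\sim N(0,\sigma_k^2\mathbf I_m),\tag{1}$$

with independent noise. We call $\mu_k$ the effect of arm $k$. For normal $G$, model (1) includes the univariate model and the multivariate random intercept model of Anonymous (n.d.). Let $\bar\mu_k$ be the average of the coordinates of $\mu_k$, and let $A_t$ be the arm pulled in round $t$. The regret is

$$R_n=E\sum_{t=1}^n\big(\max_k\bar\mu_k-\bar\mu_{A_t}\big).$$

This is the conditional regret of that paper, averaged over the effects.

### 2.2 Detection radius

Fix $\kappa\ge1$. The null family is

$$\mathcal N=\{N(\beta,\Sigma_0):\ \|\beta\|\le\kappa,\ \kappa^{-2}\mathbf I_m\preceq\Sigma_0\preceq\kappa^2\mathbf I_m\}.$$

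We measure departures by the bounded Lipschitz distance

$$W(G,G')=\sup\Big\{\int f\,d(G-G'):\ |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}.$$

This is a truncated Wasserstein distance, and it needs no smoothness or tail assumption on $G$. A test *detects at radius* $\varepsilon$ if it rejects with probability at most $1/4$ for each $G\in\mathcal N$, and with probability at least $3/4$ whenever $W(G,\mathcal N)\ge\varepsilon$.

Throughout, $\ell=\log K$, and a dyadic number is an integer power of two. Positive constants $c,C$ depend only on $(m,\kappa)$ unless stated otherwise. All results assume $K\ge K_0(m,\kappa)$, and $o(1)$ refers to $K\to\infty$. For $R\ge K$, define

$$Q=\min\{K,RK^{-2/m}\},\qquad \varepsilon(K,R)=K^{-1/2}+K^{-1/m}Q^{-1/\max(m,4)}.\tag{2}$$

## 3 Limits of Model Checking

### 3.1 Lower bound for all policies

A departure that oscillates at scale $h$ shows up in pairs of arms whose effects lie within $h$ of each other and are both measured to precision $h$. Our proofs compare the available number of such pairs with

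$$P(h)=Kh^m\min\{K,\ R\max(h,K^{-1/m})^2\}.\tag{3}$$

Informally, regret $R$ pays for measuring $Rs^2$ poor arms to precision $s$. Typical neighbors are $K^{-1/m}$ apart, so coarser measurements say little about which arms have unusually close neighbors.

**Theorem 1.** *Under model (1), let the variances be known, with $\sigma_k\ge1/\kappa$, and let $R\ge K$. Take any horizon $n$ and any policy with $R_n\le R$ when $G=N(0,\mathbf I_m)$. No test based on its data detects at radius $c\,\varepsilon(K,R)/\ell^4$.*

### 3.2 ReUCBHL and fixed allocations

Consider ReUCBHL with its fixed parameters given, as in the univariate regret analysis of Anonymous (n.d.). Set $\beta=0$ and $\Sigma_0=\mathbf I_m$. The algorithm pulls each arm once and then maximizes the index

$$\frac{j}{j+\sigma_k^2}\,y+\sqrt{a\tau^2\log t}.\tag{4}$$

Here $j$ is the number of pulls of arm $k$, $y$ is its reward averaged over pulls and coordinates, and $a$ is a tuning parameter. The quantity $\tau^2\le\sigma_k^2/j$ may be either the conditional variance or the prediction variance.

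**Theorem 2.** *Under model (1), let the variances be known, with $1/\kappa\le\sigma_k\le\kappa$.*

*i) If $n\ge K$ and the data come from policy (4), no test detects at radius $c/(\ell^4\sqrt{\log n})$, where $c$ also depends on $a$.*

*ii) If $n$ pulls are allocated to the arms in advance, no test detects at radius $c\,n^{-2/(m+4)}/\ell^4$.*

### 3.3 Related Works

- Random effect testing (Kania et al., 2025): Minimax Wasserstein tests are developed for a scalar mixing distribution, observed through binomial counts with a fixed number of trials.
- Noiseless testing (Do Ba et al., 2011; Deng et al., 2017): Wasserstein tests on multiscale grids are studied when the sample is observed exactly.
- Adaptive estimation (Lee & Valiant, 2021; Wang et al., 2022): Arms are sampled adaptively to estimate a scalar functional of their population.
- Regret and inference (Simchi-Levi & Wang, 2023; Lin et al., 2026): Regret is traded against the error in estimating arm means or their differences.

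The first two lines of work are the closest. In neither can the learner choose which units to measure again, and this choice produces the new exponents in (2). To our knowledge, (2) is the first minimax rate for this test under adaptive replication or a regret constraint. Our alternatives combine random signs (Ingster, 1987; Paninski, 2008) with moment matching, as used for populations by Tian et al. (2017). The new step is to bound the number of close pairs that an adaptive policy can uncover.

## 4 OPTIMAL MODEL CHECKING

### 4.1 Test statistic

Assume $m\ge2$. For $m=1$, append a simulated coordinate with an independent standard normal effect and unit noise. This does not decrease $W(G,\mathcal N)$, and (2) is of order $K^{-1/2}$ in both dimensions.

A *reading* of arm $k$ is an $N(\mu_k,\mathbf I_m)$ vector. Lemma 1 in Appendix A produces a reading, with negligible error, from $2\lceil\ell^4\rceil$ pulls without knowing $\sigma_k$. For dyadic $s\le1$, let $Z_k(s)$ be the mean of the first $s^{-2}$ readings. Let $\widehat G\in\mathcal N$ be a fitted distribution.

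**Probes.** Let $L\in[\ell,2\ell)$ and $w_0\in(K^{-1/m}/2,K^{-1/m}]$ be dyadic. For dyadic $h\le1$, put $w=\max(h,w_0)$ and tile $[-L,L)^m$ by cubic cells of side $h$. A *tube* consists of the points of this box whose first two coordinates lie in one square of the grid of side $w$.

Let $J$ be the largest power of two not exceeding $\min\{R/K,(2L/w)^2\}$. Split the tubes into $M=(2L/w)^2/J$ groups of $J$. A *probe* $S$ is a uniformly chosen group, translated together with its cells by a uniform vector in $[0,h)^m$.

**Counts.** Take a batch of $\mathrm{Poisson}(N)$ unused arms. Let $X_i$ count those with $Z_k(h)$ in cell $i$ of $S$, and let $\lambda_i$ be its mean under $\widehat G$. Put $\vartheta=(h/w)^m$. If $h=w$, set $X_i'=X_i$. If $h<w$, let $X_i'$ be the corresponding count in a second batch of $\mathrm{Poisson}(\vartheta N)$ unused arms. Define

$$T=\sum_i\big\{X_i(X_i-1)-2\lambda_iX_i'/\vartheta+\lambda_i^2\big\},\qquad V=\sum_i\lambda_i^2.\tag{5}$$

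**Sieve.** Most arms do not affect $T$ and can be dropped early. For $s=1,1/2,\dots,h$, compute $Z_k(s)$ for the remaining arms of each batch. Drop those farther than $Ls$ from $S$ in the sup norm. If $h<w$, also drop each arm of the first batch for which no other arm of that batch, read at this level, lies within $3Ls$. Evaluate (5) on the survivors.

**Basic test.** The test stops and rejects if the sieve requires more than $C_1\ell^{m+3}NJ$ readings. Otherwise, it rejects when $T>C_2(1+\sqrt V)$. Here $C_1$ and $C_2$ are sufficiently large constants.

### 4.2 ReCheck Algorithm

Table 1 gives the algorithm, with $K_1=K/\ell^{m+14}$. It also stops and rejects if steps 2–6 require more than $K/\ell^7$ arms.

| | |
|---|---|
| 1: | Read $\lceil K/\ell^6\rceil$ arms once. Obtain $\widehat G$ by projecting their sample mean and their sample covariance minus $\mathbf I_m$ onto the parameter set of $\mathcal N$. |
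| 2: | Read $\lceil K_1\rceil$ unused arms once. Reject if a reading has sup norm above $L/4$. |
| 3: | **for** each dyadic $h\in[\varepsilon(K,R),1]$ and dyadic $\rho\in[K^{-2},1]$ **do** |
| 4: | Draw $\lceil\ell/\rho\rceil$ independent probes. |
| 5: | On each probe, run the basic test $\lceil\ell^2\rceil$ times with $N=\rho K_1$. Reject if a majority of its runs reject. |
| 6: | **end for**, then accept. |

Table 1: ReCheck algorithm

**Theorem 3.** *Under model (1), let the variances be unknown, with $\sigma_k\le\kappa$, and let $R\ge K$. ReCheck uses at most $R/\ell$ pulls and detects at radius $\ell^C\varepsilon(K,R)$. If also $CK\log^2n\le R\le n$, then ReCheck followed by UCB has $R_n\le R$ for every $G\in\mathcal N$.*

### 4.3 Related Works

- Collision statistics (Chan et al., 2014): For $h=w$, (5) is the one-sample form of the usual unbiased estimator of squared $\ell_2$ distance.
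- Conditional sampling (Canonne et al., 2015): Testing is easier with an oracle that samples from chosen subsets. Our learner must pay for such samples.
- Nested simulation (Giles & Haji-Ali, 2019): Replications are concentrated near a threshold, as in the first rule of the sieve.

The loop over $\rho$ is the work investment device of Levin (1987), and Lemma 1 uses the complex noise identity of Stefanski (1989). The rate comes from combining the two rules of the sieve. The tube width is set by the spacing of the arms, and all finer measurement in the first batch is reserved for close pairs.

### 4.4 Comparison of rates

Table 2 gives the exponent $x$ in the radius $K^{-x}$, ignoring logarithmic factors. The horizon is polynomial in $K$ and at least $K^2$.

| Data collection | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| ReUCBHL, as in (4) | $0$ | $0$ | $0$ | $0$ |
| Fixed allocation, regret $\widetilde O(K)$ | $\le2/5$ | $\le1/3$ | $\le2/7$ | $\le2/(m+4)$ |
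| Best policy, regret $\widetilde O(K)$ | $1/2$ | $1/2$ | $5/12$ | $2(m-1)/m^2$ |
| No limit on regret | $1/2$ | $1/2$ | $1/2$ | $2/m$ |

Table 2: Detection exponents from Theorems 1–3

Up to logarithmic factors, the regret necessary and sufficient to reach the last row is $K^{4/3}$ for $m=3$ and $K^{1+2/m}$ for $m\ge4$.

## 5 Conclusion

The random effect distribution in model (1) can be checked at polynomial accuracy with regret nearly linear in the number of arms. The data have to be collected for this purpose, since those from policy (4) give only logarithmic accuracy. In three or more dimensions, the most accurate check requires polynomially more regret. These are rate results for fixed $m$. We have not optimized the logarithmic factors, which are large in Theorem 3, and we make no claim about performance at small $K$.

## References

Anonymous. Random effect bandits using h-likelihood procedure. Manuscript under review, n.d.

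A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

C. Canonne, D. Ron, and R. Servedio. Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 2015.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

S. Deng, W. Li, and X. Wu. Wasserstein identity testing. arXiv preprint, 2017.

K. Do Ba, H. L. Nguyen, H. N. Nguyen, and R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, 2011.

M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 2019.

Yu. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 1987.

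L. Kania, L. Wasserman, and S. Balakrishnan. Testing random effects for binomial data. arXiv preprint, 2025.

N. Lange and L. Ryan. Assessing normality in random effects models. *Annals of Statistics*, 1989.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

Y. Lee, J. Nelder, and Y. Pawitan. *Generalized Linear Models with Random Effects*, 2nd edition. Chapman and Hall/CRC, 2017.

L. Levin. One way functions and pseudorandom generators. *Combinatorica*, 1987.

Y.-S. W. Lin, D. W. Ham, and I. Bojinov. Benefits and costs of adaptive sampling. arXiv:2604.24652, 2026.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

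D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*, 2023.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 1989.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

Y. Wang, T. Baharav, Y. Han, J. Jiao, and D. Tse. Beyond the best: Distribution functional estimation in infinite-armed bandits. *NeurIPS*, 2022.

R. Zhu and B. Kveton. Random effect bandits. *AISTATS*, 2022.

## APPENDIX A

**Lemma 1.** *From $2\lceil\ell^4\rceil$ pulls of an arm with unknown $\sigma_k\le\kappa$, one can generate a vector whose law given $\mu_k$ is within $Ce^{-c\ell^2}$ of $N(\mu_k,\mathbf I_m)$ in total variation.*

*Proof.* Treat each coordinate separately, and call its mean $\mu$. Split the pulls into two halves. The half-sum $U$ and half-difference $U'$ of the two sample means are independent, with laws $N(\mu,v)$ and $N(0,v)$, where $v\le\kappa^2/\ell^4$.

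Let $\varphi$ be the standard normal density. The signed density

$$q(z)=\mathrm{Re}\,\varphi(z+\mathrm iU')=\varphi(z)e^{U'^2/2}\cos(zU')$$

integrates to one. The complex variable $\mu-U+\mathrm iU'$ is rotation invariant and $\varphi$ is entire. The mean value property therefore gives $E\,q(y-U)=\varphi(y-\mu)$, the expectation being finite because $v<1$.

Draw $z$ from the normalized positive part of $q$ and output $U+z$. With $Z$ an independent standard normal, the $L_1$ error is at most

$$2E\int q^-\le2E\big[e^{U'^2/2}1\{|ZU'|>1\}\big]\le Ce^{-c/\sqrt v},$$

by the Cauchy–Schwarz inequality. ∎

From now on, write $\varepsilon_0=\varepsilon(K,R)$.

**Lemma 2.** *Let $R\ge K$.*

*i) Some dyadic $h\in[K^{-2/m}/2,1]$ satisfies $h\min\{1,P(h)^{-1/4}\}\ge\varepsilon_0/4$.*

*ii) If $m\ge2$ and $\varepsilon_0\le h\le1$, then $P(h)\ge(h/\varepsilon_0)^4$.*

*Proof.* Note that $Q\ge1$ for $m\ge2$, and $Q\ge1/K$ for $m=1$.

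i) The choice $h=1$ gives the first term of (2), which is the larger one for $m\le2$. For $m=3$, the second term is given by $h=K^{-1/3}$, where $P=Q$. For $m\ge4$, it is given by $h=(KQ)^{-1/m}$, where $P=1$. Since $P$ is increasing, rounding $h$ down to a dyadic number loses at most a factor of two.

ii) Put $u=K^{-1/m}$ and $m'=\max(m,4)$. If $h\le u$, then

$$P(h)=Q(h/u)^m\ge Q(h/u)^{m'}\ge(h/\varepsilon_0)^{m'}\ge(h/\varepsilon_0)^4.$$

On $[u,1]$, the function $P(h)/h^4$ is a minimum of two monomials, so it is smallest at an endpoint. Its endpoint values are $Q/u^4$ and $K^2$, both at least $\varepsilon_0^{-4}$. ∎

**An enlarged experiment.** Assume $\sigma_k\ge1/\kappa$. Fix a dyadic $h\in[K^{-2/m}/2,1]$, a precision $s\in[h,1]$ and an amplitude $\alpha\in[1/K,1/2]$. Partition $B=[-3,-2)^m$ into cubes $B_i$ of side $h$. The subscript $0$ refers to $G=N(0,\mathbf I_m)$, whose density is $g_0$.

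Reveal the first $t_0=\lceil s^{-2}\rceil$ rewards of every arm at the start, and let $Y_k$ be their mean. When the policy makes its $(t_0+1)$th pull of arm $k$, call the arm *open* and reveal $\mu_k$. Later rewards can be simulated from $\mu_k$, so this experiment contains the policy's data.

**Lemma 3.** *There are functions $f_i$ with $|f_i|\le\alpha1_{B_i}$ and the following properties.*

*i) Put $\eta_k=\alpha^{-1}\sum_i|E_0[f_i(\mu_k)\mid Y_k]|$. Then $\Pr_0(\sum_k\eta_k\le1/K)=1-o(1)$.*

*ii) For independent uniform signs $\xi_i$, put*

$$\Lambda=E_\xi\prod_{k\ \mathrm{open}}\Big(1+\sum_i\xi_if_i(\mu_k)\Big).$$

*If $\Pr_0(\Lambda\ge0.9)\ge0.9$, then no test detects at radius $c\alpha h/\ell^3$.*

*Proof.* Let $D=\lceil5\log_2K\rceil$ and $b=h/(D+1)$. With $e_1$ the first coordinate vector, define $\nabla u(x)=\{u(x)-u(x-be_1)\}/2$. Every normal density $g$ with covariance at least $h^2\mathbf I_m/(2\kappa^2)$ satisfies

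$$\|\nabla^Dg\|_1\le(b/2)^D\|\partial_1^Dg\|_1\le(b/2)^D(\sqrt2\kappa/h)^D\sqrt{D!}\le2^{-D}\le K^{-5}.\tag{6}$$

The second inequality holds because the $D$th Hermite polynomial has Gaussian $L_2$ norm $\sqrt{D!}$. The third holds for large $K$.

Cut $B_i$ along the first coordinate into $D+1$ slabs of width $b$, and let $F_i$ be the first slab. With $g_*=\inf_Bg_0$, set

$$f_i=\alpha g_*\,\nabla^D1_{F_i}/g_0.$$

On slab $l=0,\dots,D$, the function $\nabla^D1_{F_i}$ equals $(-1)^l\omega_l$, where $\omega_l=2^{-D}\binom Dl$. Hence $|f_i|\le\alpha1_{B_i}$, and $g_0(1+\sum_i\xi_if_i)$ is the density of a distribution $G_\xi$.

i) Let $g$ be the density of $Y_k-\mu_k$. By (6),

$$E_0\eta_k=g_*\sum_i\|1_{F_i}*\nabla^Dg\|_1\le K^{-5}.$$

Markov's inequality gives the claim.

ii) Let $u(x)=\sum_i\xi_i\,\mathrm{dist}(x,F_i^c)$ and $\phi=\nabla^Du$. On each slab, $\phi$ is $\pm\omega_l$ times the distance to the boundary of that slab. Thus $|\phi|\le1$ and $\mathrm{Lip}(\phi)\le1$. Summation by parts and (6) give $|\int\phi\,dG'|\le K^{-5}$ for all $G'\in\mathcal N$.

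Each slab has volume $h^m/(D+1)$, the average distance to its boundary is at least $cb$, and $\sum_l\omega_l^2\ge1/(D+1)$. Therefore, for every $\xi$,

$$W(G_\xi,\mathcal N)\ge\frac{c\alpha b}{(D+1)^2}-2K^{-5}\ge\frac{c\alpha h}{\ell^3}.$$

In the enlarged experiment, the likelihood ratio of $G_\xi$ to the null is

$$\prod_{k\ \mathrm{open}}\Big(1+\sum_i\xi_if_i(\mu_k)\Big)\prod_{k\ \mathrm{not\ open}}\Big(1+\sum_i\xi_iE_0[f_i(\mu_k)\mid Y_k]\Big).$$

On the event in i), the second product is at least $1-1/K$ for every $\xi$. Suppose a test accepts the null with probability at least $3/4$. Its acceptance probability under $G_\xi$, averaged over $\xi$, is then at least

$$0.9\,(1-1/K)\,(0.65-o(1))>1/4.$$

So it fails against some $G_\xi$. ∎

## APPENDIX B

**Proof of Theorem 1.**

Take $h$ from Lemma 2(i), and set

$$s=\max(h,K^{-1/m}),\qquad\alpha=\ell^{-1}\min\{1,P(h)^{-1/4}\}.$$

By Lemma 3, it suffices to show that $\Lambda\ge0.9$ with probability $1-o(1)$. All probabilities below are under the null.

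*Step 1: factorization.* List the open arms in order of opening, with effects $\mu_{(1)},\mu_{(2)},\dots$. Condition on everything known just before the $j$th effect is revealed. Then $\mu_{(j)}$ has a normal density $\pi_j$, its posterior given $Y_{(j)}$. For arm $k$, this posterior has covariance $(1+t_0/\sigma_k^2)^{-1}\mathbf I_m\succeq cs^2\mathbf I_m$.

Let $n_{ij}$ count the earlier open effects in $B_i$. Updating the independent signs one observation at a time gives $\Lambda=\prod_j(1+\zeta_j)$, where

$$\zeta_j=\sum_i\theta_{ij}f_i(\mu_{(j)}),\qquad\theta_{ij}=\tanh\Big(\sum_{l<j}\operatorname{artanh}f_i(\mu_{(l)})\Big).$$

*Step 2: regular openings.* Call opening $j$ regular if $\sum_k\eta_k\le1/K$ and both of the following hold:

(a) every cube of side $4s$ contains at most $C\ell Ks^m$ of the earlier open effects in $B$;

(b) $\theta_{ij}^2\le C\alpha^2\ell^2n_{ij}$ for all $i$.

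Regularity is determined before $\mu_{(j)}$ is revealed. We claim that all openings are regular with probability $1-o(1)$.

Since $Ks^m\ge1$, property (a) holds even for the full set of $K$ effects, by Chernoff's bound on the $O(K)$ grid cubes of side $s$ that meet $B$.

For (b), fix $i$ and $|\lambda|\le1/2$, and put $x_l=f_i(\mu_{(l)})/\alpha$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, the process

$$\exp\Big(\lambda\sum_{l<j}x_l-\lambda^2n_{ij}-\sum_{l<j}\eta_{(l)}\Big)$$

is a supermartingale. Apply Ville's inequality at level $K^4$. Take a union bound over the at most $2^mK^2$ cells and the values $\lambda=\pm1/(2\sqrt r)$, $r\in[K]$. Together with Lemma 3(i), this gives $|\sum_{l<j}x_l|\le C\ell\sqrt{n_{ij}}$ for all $i,j$, with probability $1-o(1)$. As $|\operatorname{artanh}u-u|\le|u|^3$ for $|u|\le1/2$,

$$|\theta_{ij}|\le\min\{1,\ C\alpha\ell\sqrt{n_{ij}}+\alpha^3n_{ij}\}\le C\alpha\ell\sqrt{n_{ij}}.$$

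This proves the claim.

*Step 3: counting close pairs.* For $\|u\|_\infty\le s$, the covariance bound gives $\pi_j(x+u)+\pi_j(x-u)\ge c\,\pi_j(x)$. Hence

$$\pi_j(x)\le Cs^{-m}\int_{\|y-x\|_\infty\le s}\pi_j(y)\,dy.$$

Let $B^+=[-4,-1]^m$. A cell within distance $s$ of $y$ lies in the cube of side $4s$ centered at $y$, and such a cell exists only if $y\in B^+$. At a regular opening, (a) therefore gives

$$\sum_in_{ij}\pi_j(B_i)\le Cs^{-m}h^m\cdot\ell Ks^m\,\pi_j(B^+)=C\ell Kh^m\pi_j(B^+).$$

By (b), the conditional second moment of $\zeta_j$ is at most $C\alpha^4\ell^3Kh^m\pi_j(B^+)$.

*Step 4: using the regret budget.* The quantity $E\sum_j\pi_j(B^+)$ is the expected number of open arms in $B^+$. With probability $1-2^{-K}$, some arm has $\bar\mu_k\ge0$. On that event, each open arm in $B^+$ has cost at least $s^{-2}$ in regret. Thus

$$E\sum_j\pi_j(B^+)\le\min\{K,\ Rs^2+K2^{-K}\}\le2\min\{K,Rs^2\},$$

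and consequently

$$E\sum_{j\ \mathrm{regular}}\zeta_j^2\le C\alpha^4\ell^3P(h)\le C/\ell.$$

The absolute conditional means of the regular $\zeta_j$ sum to at most $1/K$. By orthogonality of martingale increments and Step 2, both $\sum_j\zeta_j$ and $\sum_j\zeta_j^2$ tend to zero in probability. Finally, $|\zeta_j|\le1/2$, so $\log\Lambda\ge\sum_j\zeta_j-\sum_j\zeta_j^2$. ∎

**Proof of Theorem 2.**

In both parts, apply Lemma 3 with $\alpha=1/2$ and $s=h$. If the $h$ chosen below is smaller than $K^{-2/m}/2$, the claim follows instead from Theorem 1, because $\varepsilon(K,R)\ge K^{-2/m}$ for every $R$.

i) Choose $h$ so that $t_0=h^{-2}$ is a sufficiently large constant multiple of $(1+a)\log n$, up to dyadic rounding. With probability $1-o(1)$, every arm's average $y$ after $t_0$ pulls is within $1/2$ of $\bar\mu_k$. An arm in $B$ with $t_0$ pulls then has index at most

$$-3/4+\kappa\sqrt{a\log n/t_0}<0.$$

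Each arm has $\bar\mu_k\ge\kappa$ with probability at least $c$. Given this, the exponential martingale inequality shows that its running average stays nonnegative forever with probability at least $1-e^{-2}$. By independence, with probability $1-o(1)$ some arm always has a nonnegative index. Then no arm in $B$ is opened, and $\Lambda=1$.

ii) Take the largest dyadic $h\le c\,n^{-2/(m+4)}$. At most $nh^2$ arms are opened, and they are chosen independently of the effects. Two of them share a cell with probability at most $Cn^2h^{m+4}\le0.1$. If no two share a cell, then $\Lambda=1$. ∎

**Proof of Theorem 3.**

*Step 1: budgets and reductions.* The values $N$ over all basic tests sum to at most $C\ell^5K_1$. By Markov's inequality, the limit on the number of arms is reached with probability $o(1)$. Since $J\le R/K$, the number of pulls is at most

$$C\ell^4\big(K/\ell^6+\ell^{m+8}K_1R/K\big)\le R/\ell.$$

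Also $J\le C\ell^2K$, so the number of readings is polynomial in $K$. By Lemma 1, we may treat them as exact at a cost of $o(1)$ in probability.

If $G\in\mathcal N$, the fitted parameters have mean squared error $O(\ell^6/K)$, so $E\,\mathrm{KL}(G\|\widehat G)\le C\ell^6/K$. The later steps use at most $K/\ell^7$ new arms. By Pinsker's inequality, drawing their effects from $\widehat G$ changes the rejection probability by $O(\ell^{-1/2})$.

It remains to fix $\widehat G\in\mathcal N$ and distinguish $G=\widehat G$ from $W(G,\widehat G)\ge A\varepsilon_0$, where $A=\ell^{2m+17}$.

*Step 2: the sieve.* With probability $1-o(1)$, all arms of a basic test satisfy $\|Z_k(s)-\mu_k\|_\infty\le Ls/2$ at all levels. Then $\|Z_k(s)-Z_k(h)\|_\infty\le Ls$. An arm with $Z_k(h)\in S$ passes the first rule at every level. Two such arms in the same cell remain within $2Ls+h\le3Ls$ of each other, so both pass the second rule. The sieve therefore computes $T$ exactly.

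Now suppose $G=\widehat G$. The densities of $Z_k(s)$ and of its first two coordinates are bounded by $C$. An arm passes the first rule at level $s$ with probability at most $CJL^2\max(s,w)^2$. Advancing it to the next level costs at most $4s^{-2}$ readings. Each level $s\ge w$ thus costs at most $CNJL^2$ in expectation.

Levels $s<w$ occur only when $h<w=w_0$, so that $N\le K\le w^{-m}$. In the first batch, a given arm has a neighbor within $3Ls$ with conditional probability at most $CN(Ls)^m\le CL^m(s/w)^m$. The second batch is smaller by the factor $\vartheta\le(s/w)^m$. Since $m\ge2$, the expected cost of such a level is at most

$$CNJL^{m+2}(s/w)^{m-2}\le CNJL^{m+2}.$$

There are $O(\ell)$ levels. For large $C_1$, the limit on readings is exceeded with probability at most $0.1$.

*Step 3: the basic test.* Fix the probe. Under a general $G$, the $X_i$ are independent Poisson variables with means $\lambda_i'=\lambda_i+d_i$. Hence $ET=\Delta$, where $\Delta=\sum_id_i^2$. The variance is

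$$\operatorname{var}T=\begin{cases}\sum_i\big(2\lambda_i'^2+4\lambda_i'd_i^2\big),&h=w,\\[2pt]\sum_i\big(2\lambda_i'^2+4\lambda_i'^3+4\lambda_i^2\lambda_i'/\vartheta\big),&h<w.\end{cases}$$

In the first case, use $\lambda_i'\le\sqrt V+\sqrt\Delta$. In the second, use $\lambda_i\le CKh^m\le C\vartheta\le C$. Both give

$$\operatorname{var}T\le C\big(V+\Delta+\Delta^{3/2}+\Delta\sqrt V\big).$$

Apply Chebyshev's inequality and Step 2, choosing $C_2$ and then $C_3$ large. The basic test rejects with probability at most $1/4$ under $\widehat G$, and with probability at least $3/4$ when

$$\Delta\ge C_3(1+\sqrt V).\tag{7}$$

Stopping at a limit only increases the chance of rejection. The majority vote reduces both errors to $e^{-c\ell^2}$.

There are polynomially many probes, and line 2 of Table 1 rejects under $\widehat G$ with probability $o(1)$. The overall probability of a false rejection is therefore $o(1)$.

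*Step 4: finding a scale.* Suppose $W(G,\widehat G)\ge A\varepsilon_0$. If $G(\|\mu\|_\infty>L/2)>K^{-1/2}$, line 2 rejects with probability $1-o(1)$. Assume otherwise, and put $\nu=G-\widehat G$.

Let $q_h$ be the convolution of $N(0,h^2\mathbf I_m)$ with the uniform law on $[-h/2,h/2]^m$. Then $q_{2h}=q_h*r_h$, where $r_h$ is $N(0,3h^2\mathbf I_m)$ convolved with the uniform law on $\{\pm h/2\}^m$. Let $h_0\in[\varepsilon_0,2\varepsilon_0)$ be dyadic. Summing over dyadic $h$,

$$f=(f-f*q_{h_0})+\sum_{h_0\le h<1}(f-f*r_h)*q_h+f*q_1.$$

If $|f|\le1$ and $\mathrm{Lip}(f)\le1$, then $\|f-f*r_h\|_\infty\le Ch$ and $\|f-f*q_{h_0}\|_\infty\le Ch_0$. Hence

$$W(G,\widehat G)\le C\varepsilon_0+C\sum_{h_0\le h\le1}h\|\nu*q_h\|_1.$$

So some $h$ used by the algorithm satisfies $\|\nu*q_h\|_1\ge2\alpha$, where now $\alpha=cA\varepsilon_0/(h\ell)$.

*Step 5: finding a probe.* For a random probe at this scale, let $x\in[0,2]$ be the $\ell_1$ distance between its cell probabilities under $G$ and $\widehat G$. The same distance over the entire shifted grid has mean $\|\nu*q_h\|_1$. Cells outside the box contribute at most $2K^{-1/2}\le\alpha$. Thus $Ex\ge\alpha/M$.

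Let $x(\rho)=\sup\{y:\Pr(x\ge y)\ge\rho\}$. Summing over dyadic $\rho\in[K^{-2},1]$,

$$Ex=\int_0^1x(u)\,du\le4K^{-2}+\sum_\rho\rho\,x(\rho).$$

Since $M\le C\ell^2K$, the first term is negligible compared with $\alpha/M$. Some $\rho$ therefore has $x(\rho)\ge c\alpha/(\ell\rho M)$. With probability at least $1-1/K$, one of its $\lceil\ell/\rho\rceil$ probes has $x\ge x(\rho)$.

This probe contains $(2L/h)^m/M$ cells. Put $P'=K^2h^m/M$. The Cauchy–Schwarz inequality, $N=\rho K_1$ and $\lambda_i\le CKh^m$ give

$$\Delta\ge\frac{N^2x^2M}{(2L/h)^m}\ge\frac{c\alpha^2P'}{\ell^{3m+30}},\qquad V\le C\ell^mP'.$$

By the choice of $J$ and Lemma 2(ii),

$$P'\ge cP(h)/\ell^2\ge c(h/\varepsilon_0)^4/\ell^2\ge c/\ell^2.$$

It follows that

$$\Delta\ge cA^2\ell^{-3m-33}\sqrt{P'}=c\,\ell^{m+1}\sqrt{P'},\qquad1+\sqrt V\le C\ell^m\sqrt{P'}.$$

So (7) holds for large $K$, and ReCheck rejects with probability $1-o(1)$.

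*Step 6: regret.* Let $G\in\mathcal N$. The expected range of the $\bar\mu_k$ is at most $C\sqrt\ell$, so ReCheck costs at most $CR/\sqrt\ell\le R/2$.

In the remaining rounds, run UCB for $\kappa$-sub-Gaussian noise on the coordinate averages. Given the effects, it pulls an arm with gap $\gamma_k>0$ at most $3+16\kappa^2\log n/\gamma_k^2$ times in expectation (Lattimore & Szepesvári, 2020, proof of Theorem 7.1). We integrate over the gaps, as in Atsidakou et al. (2023). Given the other effects, $\gamma_k$ has density at most $C$ on $(0,\infty)$. The regret of this phase is therefore at most

$$\sum_k\Big(1+3E\gamma_k+C\log n\;E\big[\gamma_k^{-1}1\{\gamma_k>1/n\}\big]\Big)\le CK\log^2n.$$

This is at most $R/2$ when the constant in the theorem's condition on $R$ is large enough. ∎
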